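# How Many Convex Quadratic Constraints Does an Indefinite Semi-Continuous Quadratic Program Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reformulation of Zheng and Jiang replaces the objective $x^TQx$ of a semi-continuous quadratic program by the maximum of two convex quadratic functions of the original variables. It assumes $Q\succeq0$. We determine the cost of assuming convexity only on each feasible support.

Suppose there are $n$ semi-continuous variables, at most $K$ may be nonzero ($2\le K<n$), and all principal submatrices of $Q$ of order $K$ are positive semidefinite. Then an exact reformulation in the original variables exists. In the worst case, the number of convex quadratic constraints it needs lies between $\frac1K\binom n{K-1}$ and $6.239$ times that number. One negative eigenvalue suffices for the lower bound.

We also treat approximation when the cardinality bound is the only side constraint, $K$ is proportional to $n$, and the scaled Hessian has bounded norm. In that case $2^{o(n)}$ constraints can achieve error $o(n)$ only if a single Zheng–Jiang surrogate constraint already does. For rational data that are convex on each feasible support, additional continuous variables restore polynomial size. On an explicit family, $\Theta(n/\log n)$ of them are necessary and sufficient.

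## 1. Introduction

Many decisions, such as holding an asset or running a generator, are either switched off or kept between two positive limits. With a quadratic cost they lead to the model

$$
\text{(P)}\qquad \min\{x^TQx+c^Tx\mid (x,y)\in\mathcal F\},
$$

$$
\mathcal F=\{(x,y)\in\mathbb R^n\times\{0,1\}^n\mid Ax+By\le d,\ \alpha_iy_i\le x_i\le\beta_iy_i,\ i=1,\dots,n\}.
$$

Throughout, $Q$ is symmetric and $0<\alpha_i<\beta_i$. We write $\mathcal F_K$ for the feasible set whose only side constraint is the cardinality bound $e^Ty\le K$.

For $Q\succeq0$, strong relaxations come from the perspective reformulation [8, 20] and from the quadratic convex reformulation method [10, 2, 18]. Zheng and Jiang [19] proposed a quadratically constrained convex reformulation (QCCR). It consists of the constraint $x^TQx\le\tau$ and one surrogate constraint, whose multipliers are found by semidefinite programming (SDP). Its bound is at least the best perspective bound and can be larger.

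The surrogate of [19] can be made convex even if $Q$ is indefinite. The hypothesis $Q\succeq0$ is therefore needed only for the first constraint, which makes the reformulation exact. It also seems too strong, since a cardinality bound exposes only small principal submatrices of $Q$. Indeed, taken literally, the generator in [19, Section 5.3] gives $e^TQe<0$ for negative dominance indices, while the principal submatrices of order at most $12$ are diagonally dominant. Those instances can be convexified with their budget equation. In general one may hope to replace $x^TQx\le\tau$ by a few convex constraints, each exact on some of the supports.

In this paper we show that this is always possible with finitely many constraints, and we determine how many are needed.

- If the principal submatrices of order $K$ are positive semidefinite, the worst-case number for an exact reformulation on $\mathcal F_K$ is $\frac1K\binom n{K-1}$, up to a factor $6.239$, for all $2\le K<n$ (Theorem 2). This saves at most a factor $n-K+1$ over one constraint per support of size $K$.
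- For every $Q$, we bound the error of any $m$ constraints on $\mathcal F_K$ from below (Theorem 3). When $K=\Theta(n)$ and the scaled Hessian has bounded norm, subexponentially many constraints achieve error $o(n)$ only if one surrogate of [19] does.
- This error bound extends to reformulations with few additional continuous variables, and on an example the resulting threshold has the right order (Theorem 4).

We know of no earlier bounds on these numbers. Families of convex quadratic underestimators have been used as relaxations in [7, 15]. Matrices with positive semidefinite principal submatrices of order $K$ are studied in [3, 4], which bound their distance from the semidefinite cone and their eigenvalues. The closest work in spirit is that of Kaibel and Weltge [11] on integer linear formulations without additional variables, and that of Conforti, Di Summa and Faenza [6] on the number of additional variables in linear formulations.

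### 1.1. Structure of the paper

Section 2 reduces exact reformulation to a covering problem for matrices, and Section 3 solves its worst case up to a constant factor. Section 4 deals with approximate reformulations and Section 5 with additional variables. Section 6 lists what remains open.

*Notations:* We write $[n]=\{1,\dots,n\}$, $e$ for the all-one vector, $\circ$ for the entrywise product, and $\|\cdot\|$ for the Euclidean and spectral norms. For $T\subseteq[n]$, $Q_T$ is the principal submatrix on $T$, and $V[T]$ consists of the rows of $V$ in $T$. A *feasible support* is a set $T=\{i\mid y_i=1\}$ with $(x,y)\in\mathcal F$.

## 2. Convex reformulations of problem (P)

Given convex polynomials $q_1,\dots,q_m$ in $(x,y)$ of degree at most two, consider

$$
\text{(CR)}\qquad\min\{\tau+c^Tx\mid q_j(x,y)\le\tau\ (j\in[m]),\ (x,y)\in\mathcal F\}.
$$

We say that (CR) has *error at most* $\varepsilon$ if

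$$
x^TQx-\varepsilon\le\max_jq_j(x,y)\le x^TQx\qquad\text{for all }(x,y)\in\mathcal F, \tag{1}
$$

and that it is *exact* if this holds with $\varepsilon=0$. Thus exactness preserves the cost of every feasible point. Let $\nu(Q,\mathcal F)$ be the least $m$ in an exact reformulation.

The form $q_j\le\tau$ is no restriction. A convex quadratic inequality that is valid for the epigraph has no $\tau^2$ term, hence no cross terms with $\tau$, and its coefficient of $\tau$ is nonpositive.

The QCCR of [19] is the case $q_1=x^TQx$, $q_2=s$, with the *surrogate*

$$
s(x,y)=x^TQx+\sum_i\big[\delta_i(y_i^2-y_i)+\lambda_i(x_i-x_iy_i)+\mu_i(x_i-\alpha_iy_i)(x_i-\beta_iy_i)\big],\qquad\mu\ge0.
$$

On $\mathcal F$ we have

$$
0\le x^TQx-s(x,y)\le\sum_i\mu_i(\beta_i-\alpha_i)^2/4. \tag{2}
$$

Taking $\delta=0$ and $\lambda_i=-(\alpha_i+\beta_i)\mu_i$ removes all products $x_iy_i$. The surrogate is then convex whenever $Q+\operatorname{diag}(\mu)\succeq0$.

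Every feasible solution of the SDP in [19, Theorem 2] gives a convex surrogate and certifies a lower bound on the resulting relaxation by weak duality. Neither fact uses $Q\succeq0$. Hence that bound can be added to any exact reformulation at the price of one constraint, and we concentrate on exactness.

We say that a matrix $H$ *matches* $T$ if $H_T=Q_T$.

**Theorem 1.**

1. *If every feasible support is matched by one of $H_1,\dots,H_m\succeq0$, then $\nu(Q,\mathcal F)\le m$.*
2. *Let (CR) be exact, and let $x^TH_jx$ be the part of $q_j$ that is quadratic in $x$. Let $T$ be a feasible support with indicator vector $y$, and let $L_T$ be the linear space parallel to the affine hull of $\{x\mid(x,y)\in\mathcal F\}$. Then some $j$ satisfies $z^TH_jz=z^TQz$ for all $z\in L_T$.*

*In particular, if $A=0$, then $\nu(Q,\mathcal F)$ is the least number of positive semidefinite matrices that together match all feasible supports.*

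**Proof.** For part 1, let $E_j$ be the set of ordered pairs $(i,l)$ with $(H_j)_{il}\ne Q_{il}$. Choose $M\ge|(H_j-Q)_{il}|\beta_i\beta_l$ for all $i,l,j$, and put

$$
q_j=x^TH_jx-M\sum_{(i,l)\in E_j}y_iy_l+nM\sum_i(y_i^2-y_i).
$$

A 0–1 matrix of order $n$ has norm at most $n$, so $q_j$ is convex. On $\mathcal F$,

$$
q_j-x^TQx=\sum_{(i,l)\in E_j}\big[(H_j-Q)_{il}x_ix_l-My_iy_l\big]\le0,
$$

with equality if $H_j$ matches the support.

For part 2, the polytope $\{x\mid(x,y)\in\mathcal F\}$ is covered by the zero sets of the $m$ polynomials $q_j(\cdot,y)-x^TQx$. One of them must vanish on the whole affine hull, so its quadratic part vanishes on $L_T$.

Finally, each $H_j$ is positive semidefinite, and for $A=0$ the space $L_T$ consists of all vectors supported in $T$. $\square$

On $\mathcal F_K$ with $K\ge2$, it follows that $\nu=1$ exactly when $Q\succeq0$. It also follows that $\nu$ is finite exactly when all principal submatrices of order $K$ are positive semidefinite.

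**Example 1.** Let $n=3$, $K=2$ and $Q=2I-ee^T$, which is indefinite. On $\mathcal F_2$,

$$
x^TQx=\max\{(x_1-x_2-x_3)^2-4\beta_2\beta_3y_2y_3,\ \ (x_1+x_2-x_3)^2-4\beta_1\beta_2y_1y_2\}.
$$

For binary $y$ we have $-2y_iy_l=(y_i-y_l)^2-y_i-y_l$, so both terms can be made convex. Hence $\nu=2$.

## 3. The smallest exact reformulation

In this section we determine the worst-case value of $\nu$ up to an absolute constant.

**Theorem 2.** *Let $2\le K<n$.*

1. *If all principal submatrices of $Q$ of order $K$ are positive semidefinite and $\mathcal F\subseteq\mathcal F_K$, then*
$$\nu(Q,\mathcal F)\le\frac{6.239}{K}\binom n{K-1}.$$
2. *There is an integer matrix $Q$ of rank $K+1$, with exactly one negative eigenvalue and with all principal submatrices of order $K$ positive definite, such that*
$$\nu(Q,\mathcal F_K)\ge\frac1K\binom n{K-1}.$$
*The same bound holds after the budget constraint $e^Tx=1$ is added, provided $\alpha_i<1/K<\beta_i$ for all $i$.*

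**Proof.** *Part 1.* Fix a set $C$ of size $K-1$. Let $W$ consist of the columns of $Q$ in $C$, and put $H^0=WQ_C^+W^T\succeq0$, where $Q_C^+$ is the pseudoinverse. Since $Q_{C\cup\{i\}}\succeq0$ for every $i$, the Schur complement criterion shows that $H^0$ agrees with $Q$ in the rows and columns of $C$, and that $H^0_{ii}\le Q_{ii}$. Raising the diagonal of $H^0$ to that of $Q$ gives a positive semidefinite matrix that matches every set $C\cup\{i\}$. This is a simple case of chordal completion [9].

By Pikhurko's theorem [16, Theorem 1.1], there is a family of at most $\frac{6.239}K\binom n{K-1}$ sets of size $K-1$ such that every $K$-set contains one of them. Every feasible support lies in a $K$-set, so Theorem 1 applies.

*Part 2.* We attach a vector $z_T$ to each $K$-set $T$. We then arrange that any $n-K+2$ of the values $z_T^TQz_T$ violate a triangle inequality. For $K=2$, this obstruction is similar to the cycle conditions of [1]. The parity argument that produces it is the usual one for quadratic forms over valued fields.

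*Step 1: a matrix of indeterminates.* Let $P=[a,V,b]$ have rows $1,\dots,n$ and columns $0,\dots,K$, so that $V$ consists of columns $1,\dots,K-1$. Column $1$ is $e$, and all other entries are distinct indeterminates.

Give the entry $P_{il}$ a real weight $\omega_{il}$. Take $\omega_{i1}=0$. Take the other weights linearly independent over $\mathbb Q$, with $|\omega_{il}-i(l-1)|<1/4$. The weight of a monomial is the sum of the weights of its factors. Distinct monomials have distinct weights, so every nonzero polynomial has a unique heaviest monomial, which we call *leading*. Moreover,

$$
\omega_{il}+\omega_{i'l'}>\omega_{il'}+\omega_{i'l}\qquad(i<i',\ l<l').
$$

Undoing an inversion in a permutation therefore increases the weight. Hence the leading monomial of each minor of $P$ is its diagonal product, with coefficient $+1$.

For $T=\{i_1<\dots<i_K\}$, define $z_T$ by the identity $z_T^Tu=\det[V[T],u[T]]$ for all vectors $u$. Then $z_T$ is supported in $T$, and $V^Tz_T=0$. Put $E=\frac12(-1)^{K-1}(ab^T+ba^T)$. We obtain

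$$
p_T:=z_T^TEz_T=\det[a[T],V[T]]\cdot\det[V[T],b[T]].
$$

The leading monomial of $p_T$ is

$$
P_{i_1,0}\,P_{i_K,K}\prod_{l=2}^{K-1}P_{i_l,l}\,P_{i_{l+1},l}. \tag{3}
$$

This monomial is squarefree, and the rows that occur in it are exactly the elements of $T$.

*Step 2: every relation has a dominant term.* Over the field of rational functions, $\ker V^T$ has dimension $n-K+1$. For each family $\mathcal C$ of $n-K+2$ distinct $K$-sets, we can thus fix polynomials $\kappa_T$, not all zero, with

$$
\sum_{T\in\mathcal C}\kappa_Tz_T=0. \tag{4}
$$

If $\kappa_T\neq0$, the leading monomial of $\kappa_T^2p_T$ is a square times (3). Its variables with odd exponent determine $T$. So these leading monomials, and hence their weights, are pairwise distinct.

Substitute $P_{il}=t^{\omega_{il}}$ and let $t\to\infty$. A nonzero polynomial is asymptotic to its leading term. There are finitely many minors and families, so for large $t$ all minors of $P$ are positive and every $\mathcal C$ has a member $T_0$ with

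$$
|\kappa_{T_0}|\sqrt{p_{T_0}}>\sum_{T\in\mathcal C\setminus\{T_0\}}|\kappa_T|\sqrt{p_T}. \tag{5}
$$

These are open conditions, so we may fix rational values of the indeterminates that satisfy them. The identities (4) remain true.

*Step 3: the matrix.* Let $Q=MVV^T+E$ with a large integer $M$. The kernel of $V[T]^T$ is spanned by $z_T[T]$, and $z_T^TEz_T=p_T>0$. Hence $Q_T\succ0$ for all $K$-sets $T$ once $M$ is large. Also $Q=P\Sigma P^T$, where $P$ has rank $K+1$ and $\Sigma$ has $K$ positive eigenvalues and one negative eigenvalue. This gives the stated rank and inertia. Finally, $z_T^TQz_T=p_T$.

Let $H\succeq0$, and suppose that $z_T^THz_T=p_T$ for all $T$ in a family $\mathcal C$ of size $n-K+2$. The triangle inequality for the seminorm $\sqrt{z^THz}$, applied to (4), contradicts (5). Therefore

$$
z_T^THz_T=z_T^TQz_T\ \text{ holds for at most } n-K+1 \text{ sets } T. \tag{6}
$$

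On $\mathcal F_K$ we have $z_T\in L_T$. This remains true with the budget constraint, because $e^Tz_T=0$ and the feasible point with $x_i=1/K$ for $i\in T$ lies strictly between the bounds on $T$. By Theorem 1(2) and (6),

$$
\nu\ge\frac1{n-K+1}\binom nK=\frac1K\binom n{K-1}.
$$

A positive multiple of $Q$ is integral. $\square$

The proof gives no polynomial bound on the encoding length of $Q$. With one cardinality constraint per sector, bounded entries suffice. The following bound is nearly the largest possible, since Theorem 1 gives $\nu\le2^n$ whenever $Q_T\succeq0$ for all feasible supports.

**Corollary 1.** *For each $\gamma\in(0,1)$ there are arbitrarily large instances of (P) with $\nu\ge(2-\gamma)^n$, in which $Q$ is positive definite on every feasible support and has integer entries bounded in terms of $\gamma$ alone. Their side constraints are cardinality bounds on disjoint groups of variables.*

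**Proof.** Take the matrix of Theorem 2(2) of order $2K$. Let $Q$ be block diagonal with $h$ copies of it, and allow at most $K$ nonzero variables in each block. By (6), a positive semidefinite matrix matches at most $(K+1)^h$ of the $\binom{2K}K^h$ maximal supports. So

$$
\nu\ge\Big[\tfrac1{K+1}\tbinom{2K}K\Big]^{n/(2K)},
$$

which is at least $(2-\gamma)^n$ for a large fixed $K$. $\square$

## 4. Tightness of approximate reformulations

Theorem 2 concerns exact equality and a special matrix. In this section we allow an error and treat every symmetric $Q$, with $\mathcal F=\mathcal F_K$ and $1\le K\le n$. By rescaling the variables, we assume $\beta_i-\alpha_i=2$ for all $i$. Put

$$
\Lambda=\|Q\|,\qquad \eta=\max_{v\in[-1,1]^n}(-v^TQv)\in[0,\Lambda n],\qquad r=\lceil4n/K\rceil\ge4.
$$

The number $\eta$ measures nonconvexity on the whole box, ignoring the cardinality bound.

**Theorem 3.**

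1. *If (CR) has $m$ constraints and error at most $\varepsilon$ on $\mathcal F_K$, then*
$$
\eta\le r^2\left[16\varepsilon+\Lambda n\Big(\frac{\ln 2m}{n}\Big)^{1/4}\right]. \tag{7}
$$
2. *There is a single convex surrogate $s$ with error at most $\eta\,(2+4\ln(\Lambda n/\eta))$. For $\eta=0$ this is read as $0$.*

**Proof.** *Part 1.* Let $U_T$ be the set of vectors in $[-1,1]^n$ supported in $T$. The feasible points with support $T$ are given by $x=\frac12(\alpha+\beta)\circ y+u$ with $u\in U_T$. Writing $x^TQx-q_j$ as a function $\sigma_{j,T}(u)$, we obtain the following property. It is all that the proof uses.

> $(*)$ There are $H_1,\dots,H_m\succeq0$ with the following property, where $N_j(u)=u^T(Q-H_j)u$. For each $T$ with $|T|\le K$ there are functions $\sigma_{j,T}$, indexed by some of the $j\in[m]$. Each is $N_j$ plus an affine function and is nonnegative on $U_T$. Every $u\in\frac12U_T$ is *$j$-tight* for some $j$, meaning that $\sigma_{j,T}(u)\le\varepsilon$.

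We first find one matrix $H_j$ that is accurate on a large set of supports. We then assemble a full vector from such supports.

*Step 1: one useful matrix.* Let $u,u'\in\frac12U_T$ be $j$-tight, let $z\in U_T$, and write $\sigma=\sigma_{j,T}$. Taking second differences gives

$$
\begin{aligned}
\tfrac12N_j(z)&=\sigma(u+\tfrac z2)+\sigma(u-\tfrac z2)-2\sigma(u)\ge-2\varepsilon,\\
\tfrac12N_j(u-u')&=\sigma(u)+\sigma(u')-2\sigma(\tfrac{u+u'}2)\le2\varepsilon.
\end{aligned}\tag{8}
$$

Let $v$ attain $\eta$. Form $T$ by including each index independently with probability $4/r\le K/n$. The median of a binomial variable is at most its mean rounded up, so $|T|\le K$ with probability at least $1/2$.

Let $\zeta,\zeta'$ be independent uniform sign vectors on $T$, extended by zero. Put

$$
u=\tfrac12\zeta\circ v,\qquad u'=\tfrac12\zeta'\circ v,\qquad \xi=\tfrac12(\zeta-\zeta').
$$

Then $u-u'=\xi\circ v$. The coordinates of $\xi$ are independent, and each equals $1$ with probability $1/r$, equals $-1$ with probability $1/r$, and is $0$ otherwise.

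For each $T$ with $|T|\le K$, assign to every point of $\frac12U_T$ one index for which it is tight. Given such a $T$, the points $u$ and $u'$ are independent and identically distributed. By the Cauchy–Schwarz inequality, they receive the same index with probability at least $1/m$. Hence there is a fixed $j$ such that both are $j$-tight with probability at least $1/(2m^2)$. Write $N=N_j$. By (8), the set

$$
G=\{\xi\in\{0,\pm1\}^n\mid N(\xi\circ v)\le4\varepsilon,\ \ N(z)\ge-4\varepsilon\text{ for all }z\in U_{\operatorname{supp}\xi}\}
$$

has probability at least $1/(2m^2)$.

Let $D(\xi)$ be the Hamming distance from $\xi$ to $G$. The bounded differences inequality [14] gives $\Pr(D=0)\le\exp(-2(\mathbb ED)^2/n)$. Consequently,

$$
\mathbb ED\le\sqrt{n\ln2m}=n\theta^2,\qquad\text{where }\theta=\Big(\frac{\ln2m}n\Big)^{1/4}.
$$

*Step 2: assembling $v$.* Colour the indices independently and uniformly with $r$ colours. For colours $a<b$, let $\xi^{ab}$ equal $1$ on colour $a$, $-1$ on colour $b$, and $0$ elsewhere. Each $\xi^{ab}$ has the same distribution as $\xi$. So we can fix a colouring and vectors $\tilde\xi^{ab}\in G$ such that the set $R$ of indices where some $\tilde\xi^{ab}$ differs from $\xi^{ab}$ satisfies

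$$
|R|\le r^2n\theta^2/2.
$$

Let $v_a$ agree with $v$ on the indices of colour $a$ outside $R$, and be zero elsewhere. For $a<b$ we have

$$
\tilde\xi^{ab}\circ v=v_a-v_b+w,
$$

where $w$ is supported in $R$ and $\|w\|^2\le|R|$. The vectors $v_a$, $v_b$ and $\frac12(v_a-v_b)+w$ lie in $U_{\operatorname{supp}\tilde\xi^{ab}}$. The definition of $G$ therefore gives

$$
N(v_a),\,N(v_b)\ge-4\varepsilon,\qquad N(v_a-v_b+2w)\ge-16\varepsilon,\qquad N(v_a-v_b+w)\le4\varepsilon.
$$

Since $H_j\succeq0$, we also have $N(w)\le\Lambda|R|$. By the parallelogram identity,

$$
N(v_a-v_b)=2N(v_a-v_b+w)+2N(w)-N(v_a-v_b+2w)\le24\varepsilon+2\Lambda|R|.
$$

Let $\bar v=\sum_av_a$. Using $H_j\succeq0$ once more,

$$
\bar v^TQ\bar v\ge N(\bar v)=r\sum_aN(v_a)-\sum_{a<b}N(v_a-v_b)\ge-16r^2\varepsilon-r^2\Lambda|R|.
$$

The vectors $v$ and $\bar v$ differ only on $R$, so $|v^TQv-\bar v^TQ\bar v|\le2\Lambda\sqrt{n|R|}$. Thus

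$$
\eta\le16r^2\varepsilon+\Lambda n\big(r^4\theta^2/2+\sqrt2\,r\theta\big).
$$

If $r^2\theta\le1$, the expression in parentheses is at most $r^2\theta$, because $r\ge4$. If $r^2\theta>1$, then (7) follows from $\eta\le\Lambda n$.

*Part 2.* We use the Gaussian truncation argument of Charikar and Wirth [5]. If $\eta=0$, then $Q\succeq0$ and we take $\mu=0$. Otherwise, SDP duality gives

$$
\min\{e^T\mu\mid\mu\ge0,\ Q+\operatorname{diag}(\mu)\succeq0\}=\max\{-\operatorname{tr}(QX)\mid X\succeq0,\ X_{ii}\le1\}.
$$

Let $\mu$ and $X$ be optimal. Let $g$ be a centred Gaussian vector with covariance $X$, and let $\hat g$ be its coordinatewise truncation to $[-\rho,\rho]$. Then

$$
-\hat g^TQ\hat g\le\rho^2\eta,\qquad \mathbb E\|g-\hat g\|^2\le ne^{-\rho^2/2},\qquad \mathbb E\|g+\hat g\|^2\le4n.
$$

By the Cauchy–Schwarz inequality,

$$
e^T\mu=\mathbb E(-g^TQg)\le\rho^2\eta+2\Lambda ne^{-\rho^2/4}.
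$$

Take $\rho^2=4\ln(\Lambda n/\eta)$ and apply (2) to the convex surrogate given after it. $\square$

The two parts of Theorem 3 give a dichotomy.

**Corollary 2.** *Consider a sequence of instances on $\mathcal F_K$ with $n\to\infty$, $K=\Theta(n)$, $\beta_i-\alpha_i=2$ and $\|Q\|=O(1)$. The following are equivalent:*

1. *Some $2^{o(n)}$ convex quadratic constraints in the original variables have error $o(n)$.*
2. *$\eta=o(n)$.*
3. *A single convex surrogate of [19] has error $o(n)$.*

Thus, in this regime, convexity on the feasible supports does not help a subexponential reformulation to reach error $o(n)$. The next example shows that the obstruction occurs even when those submatrices are well conditioned.

**Example 2.** Let $n=4K$, $[\alpha_i,\beta_i]=[1,3]$ and $Q=I-\frac1{2K}ee^T$. On every feasible support the eigenvalues lie in $[\frac12,1]$. Here $\Lambda=1$, $\eta=n$ and $r=16$. By (7), error at most $n/8192$ requires

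$$
m\ge\tfrac12\exp(2^{-36}n).
$$

Since $x^TQx\le9n/4$ on $\mathcal F_K$, the same holds for underestimators with relative error at most $5\cdot10^{-5}$. We have not tried to optimize these constants.

## 5. Additional continuous variables

An *extended reformulation* is a system of $m$ convex quadratic or linear inequalities $g_j(x,y,w,\tau)\le0$ with $w\in\mathbb R^k$. Let $F(x,y)$ be the infimum of $\tau$ over its solutions $(w,\tau)$. Its error is defined by (1), with $F$ in place of $\max_jq_j$.

**Theorem 4.**

1. *If the data are rational and $Q_T\succeq0$ for every feasible support, then (P) has an exact extended reformulation of polynomial encoding length with one nonlinear constraint.*
2. *There is an absolute constant $C$ such that, in the setting of Section 4, every extended reformulation with error at most $\varepsilon$ satisfies*
$$
\eta\le r^2\left[16\varepsilon+C\Lambda n\Big(\frac{(k+1)\ln(2mn)}n\Big)^{1/4}\right].
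$$

**Proof.** *Part 1.* We use the circuit technique described in [11, Section 2.1]. Given a feasible $y$, a rational $LDL^T$ factorization of $Q_T$ can be computed in polynomial time. Write each positive pivot as $p/q=pq/q^2$, and use its binary digits to write $pq$ as a sum of polynomially many integer squares. This produces an integer matrix $Z(y)$ and an integer $D(y)\ge1$ with

$$
x^TQx=\|Z(y)x\|^2/D(y)^2\qquad\text{for all }x\text{ supported in }T.
$$

Pad $Z(y)$ with zero rows to a fixed polynomial size. A Boolean circuit of polynomial size computes the bits of $D(y)$ and of the positive and negative parts of $Z(y)$. Each gate is described by linear inequalities that force a continuous output variable to its correct binary value when $y$ is binary.

Introduce a vector $\bar w$, with bounds large enough to contain $Z(y)x/D(y)$ for all feasible points. The equation $D(y)\bar w=Z(y)x$ is linear in products of a bit and a bounded variable. Each such product is described exactly by four linear inequalities. It remains to add $\|\bar w\|^2\le\tau$.

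*Part 2.* We may assume $\Lambda>0$, $\varepsilon\le\Lambda n$ and $k\le n$, since otherwise the claim is trivial. We shall establish $(*)$ with $(2mn)^{O(k+1)}$ matrices and error $\varepsilon+3\Lambda$. Then (7) gives the result.

For $\lambda\in\mathbb R^m_+$ put

$$
q_\lambda(x,y)=\inf_{w,\tau}\Big\{\tau+\sum_j\lambda_jg_j(x,y,w,\tau)\Big\}\le F(x,y).
$$

This function is either identically $-\infty$ or a convex quadratic. We consider only the second case, and we write $H_\lambda\succeq0$ for its quadratic part in $x$. Let $\sigma_{\lambda,T}(u)=x^TQx-q_\lambda(x,y)$, in the coordinates of Section 4. It is nonnegative on $U_T$.

*Step 1: choosing multipliers.* Fix $T$ with $|T|\le K$ and $u\in\frac12U_T$. By Helly's theorem in $\mathbb R^{k+1}$, some $k+1$ or fewer of the constraints already imply $\tau\ge F-\Lambda/2$ at this point. A feasible program with a linear objective and convex quadratic constraints has no Lagrangian duality gap [17, 12]. So we can choose $\lambda=\lambda(T,u)$, with at most $k+1$ nonzero entries, such that

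$$
\sigma_{\lambda,T}(u)\le\varepsilon+\Lambda.
$$

For $z\in\frac12U_T$, a second difference gives

$$
0\le\sigma_{\lambda,T}(u+z)\le2\sigma_{\lambda,T}(u)+2\Lambda\|z\|^2\le5\Lambda n.
$$

Taking first and second differences at $u$, we see that all coefficients of $\sigma_{\lambda,T}$ are bounded in absolute value by $C_1\Lambda n^3$, for an absolute constant $C_1$. Fix a grid of spacing $\Lambda/(n+1)^2$ that covers this range. It has $O(n^5)$ points.

*Step 2: counting.* There are at most $(m+1)^{k+1}$ choices for the support $S$ of $\lambda$. For fixed $S$, the kernel of the $(w,\tau)$-block of $\sum_j\lambda_j\nabla^2g_j$ does not depend on $\lambda$. When $q_\lambda$ is finite, we may minimize over the orthogonal complement of this kernel. By Cramer's rule, the coefficients of $q_\lambda$ are then ratios of polynomials in $\lambda$ of degree at most $k+2$, with a common positive denominator.

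The *quadratic type* of $\lambda$ records $S$ and the comparison of every entry of $Q-H_\lambda$ with every grid point. For fixed $T$, the *affine type* records $S$ and the same comparisons for the constant and linear coefficients of $\sigma_{\lambda,T}$.

For fixed $S$, each type is a sign vector of $O(n^7)$ polynomials of degree at most $k+2$ in at most $k+1$ variables. Any $p$ real polynomials of degree at most $D$ in $h$ variables, with $p\ge h\ge2$, have at most $(50Dp/h)^h$ sign vectors [13, Theorem 6.2.1]. Hence there are at most $M=(2mn)^{O(k+1)}$ quadratic types, and at most $M$ affine types for each $T$. For each $T$, number the affine types from $1$ to $M$.

*Step 3: rounding.* A label $j$ consists of a quadratic type and a number in $[M]$. Let $H_j$ be $H_\lambda$ for one representative $\lambda$ of the quadratic type.

If $j$ is the label of some $\lambda(T,u)$, let $\sigma_{j,T}$ be the sum of three terms: $N_j$, the affine part of $\sigma_{\lambda',T}$ for one representative $\lambda'$ of the affine type, and the constant $\Lambda$. For every $\lambda=\lambda(T,u)$ with this label, each of the at most $(n+1)^2$ coefficients of $\sigma_{\lambda,T}$ has been changed by at most one grid step before $\Lambda$ is added. Therefore

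$$
\sigma_{\lambda,T}\le\sigma_{j,T}\le\sigma_{\lambda,T}+2\Lambda\qquad\text{on }U_T.
$$

This proves $(*)$ with at most $M^2$ labels and error $\varepsilon+3\Lambda$. $\square$

**Example 2 (continued).** By Theorem 4(2), polynomially many constraints with error at most $n/8192$ require $k=\Omega(n/\log n)$. This order is attained by an exact reformulation. For a feasible point with support $T$,

$$
x^TQx=\min_{0\le t\le3}\Big\{\sum_{i\in T}(x_i-t)^2+(2K-|T|)t^2\Big\}.
$$

Split $[n]$ into $O(n/\log n)$ groups $J$ of size at most $\lceil\log_2n\rceil$. Introduce variables $t\in[0,3]$, $\tau_0$ and $\tau_J$. Impose $\tau\ge\tau_0+\sum_J\tau_J$ together with

$$
\begin{aligned}
\tau_J&\ge\sum_{i\in W}\big[(x_i-t)^2-9(1-y_i)\big]&&(W\subseteq J),\\
\tau_0&\ge(2K-l)t^2-9(e^Ty-l)^2+9n\sum_i(y_i^2-y_i)&&(l=0,\dots,K).
\end{aligned}
$$

These $O(n^2)$ constraints are convex. At a feasible point, the right-hand sides are largest for $W=J\cap T$ and $l=|T|$. The reformulation is therefore exact.

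## 6. Concluding remarks

We have measured how far the convexity hypothesis of the QCCR can be weakened. Its SDP bound costs one constraint for any Hessian, and convexity on the feasible supports is enough for an exact reformulation to exist. In the original variables, however, one negative eigenvalue can raise the number of constraints needed for exactness from one to $\Theta\big(\frac1K\binom n{K-1}\big)$. In the regime of Corollary 2, subexponentially many constraints reach error $o(n)$ only on instances where the single surrogate does.

Our lower bounds concern convex quadratic constraints and the given binary variables. They do not cover general second-order cone constraints or additional integer variables. The best constant in Theorem 2 and the best exponent in (7) remain open.
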